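# Gaussian Process Regression Is Hard to Approximate, Even to Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable approximations of Gaussian processes (GPs) typically carry guarantees only under conditions on the data. We show that such conditions cannot be dropped. Assume the Strong Exponential Time Hypothesis, fix any polynomial training budget, and take a suitable polynomially small noise level. Then every method that predicts in time $n^{1-\delta}$ fails on some distribution where the exact GP is almost perfect: its test error is within one percent of that of the zero predictor, or worse. The bound is tight, since exact prediction takes time $\tilde O(n)$ on these instances. Earlier hardness results for kernel regression required vanishing error. At unit noise, the hyperclique hypothesis rules out prediction time $n^{o(1)}\mathrm{poly}(d)$. Both results follow from an amplification theorem that turns any weak GP approximation into an exact worst-case data structure. We also prove that the model evidence is hard to approximate within any polynomial factor, and we prove unconditionally that sparse spectrum GPs with learned encoders and clusters need $\Omega(n)$ features per point.

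## 1 Introduction

A Gaussian process (GP) [2] is a standard model for regression. On $n$ observations in $d$ dimensions, it takes polynomial time to train and $\tilde O(nd)$ time per prediction. A large literature reduces these costs with inducing points, local experts or sparse spectra [3, 4].

Hoang, Hoang, Pham and Woodruff [1] asked for a scalable approximation whose prediction and model evidence are provably accurate over the whole parameter space. Their analysis uses polylogarithmically many spectral samples when the inputs form tight, separated clusters. For other data, they train an auto-encoder to produce such clusters. This raises a basic question. Can some encoder, or any other device, make a fast approximation accurate on all data?

Known hardness results do not answer it. They concern extremely high numerical precision [8, 9], whereas a practitioner would accept a small constant error, averaged over test points from the training distribution. We prove lower bounds for that notion of error. Our contributions are:

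**1.** A tight conditional lower bound on prediction time, which holds even for methods that barely beat the zero predictor, and further lower bounds at unit noise. The predictor may have any form (Section 3.1).

**2.** A conditional lower bound for approximating the model evidence within any polynomial factor (Section 3.2).

**3.** An unconditional, tight bound on the number of features needed by encoder-and-cluster architectures, on data drawn from the GP prior itself (Section 3.3).

## 2 Related Work

We first collect the facts about GPs that we use (Section 2.1), then review earlier upper and lower bounds (Section 2.2).

### 2.1 Gaussian Processes (GPs)

We use the kernel $k(x,x')=\exp(-\|x-x'\|^2/2)$ and inputs in the unit ball $\mathbb B_d$. A guarantee for all lengthscales must cover this case. Let $K$ be the Gram matrix, $Q=K+\sigma^2I$ and $k_x=(k(x,x_i))_{i\le n}$. The predictive mean and the negative log likelihood are
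$$\mu(x)=k_x^\top Q^{-1}y,\qquad \ell=\tfrac12\ln\det Q+\tfrac12\,y^\top Q^{-1}y .$$
The reproducing kernel Hilbert space $\mathcal H$ of $k$ has the orthonormal basis [24]
$$e^{-\|x\|^2/2}\,x^\alpha/\sqrt{\alpha!},\qquad \alpha\in\mathbb N^d. \tag{1}$$
The ridge regression view of a GP [2] gives
$$y^\top Q^{-1}y=\min_{f\in\mathcal H}\ \|f\|_{\mathcal H}^2+\sigma^{-2}\sum_i\big(f(x_i)-y_i\big)^2. \tag{2}$$
The predictive variance is nonnegative, so $k_x^\top Q^{-1}k_x\le1$. By Cauchy–Schwarz,
$$|k_x^\top Q^{-1}e|\le\|e\|/\sigma\quad\text{for all }e\in\mathbb R^n. \tag{3}$$

### 2.2 Sparse Approximations and Known Lower Bounds

Sparse spectrum GPs (SSGPs) [3] replace $k$ by a finite sum of Fourier features [4]. Guarantees with few features are known when the data are low-dimensional [5, 6, 7] or clustered [1]. Fast products with $K$ are known under a sparsity assumption [27]. Existing lower bounds are of two kinds.

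*Restricted models.* Avron et al. [5] treat classical random Fourier features, and Ghorbani et al. [26] treat dense random features in high dimension. Cesa-Bianchi et al. [12] and Fernández et al. [13] count queries to a black-box kernel. None of these applies to a general algorithm that sees the coordinates.

*General algorithms.* The closest work is by Backurs, Indyk and Schmidt [8]. They show that kernel ridge regression needs nearly quadratic time under the Strong Exponential Time Hypothesis (SETH), at superpolynomially small error. Kernel sums are hard at inverse-polynomial error [9]. Coarse approximation is known to be hard for asymmetric kernel sums under relative error [10] and for softmax attention [11]. In both problems, normalization magnifies tiny kernel entries. To our knowledge, no hardness was known for the GP predictive mean at constant mean-square error.

Our proofs borrow several ideas. Schapire [15] introduced boosting and used it to show that learnable functions must be efficiently evaluable. We use multiplicative weights [16], Occam's razor [17] and self-correction [18]. Ball et al. [19] used self-correction to obtain fine-grained average-case hardness. Jiang, Peng and Weinstein [14] amplify precision for dynamic least squares by a different method, related to iterative refinement. Our new step is to append a guess of the answer to the input. Each digit of a hard count then becomes a regression problem with bounded labels, which the exact GP provably learns.

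## 3 Provable Limits on the Approximation of GPs

We treat prediction (Section 3.1), model evidence (Section 3.2) and feature maps (Section 3.3). Algorithms are randomized and run on a word RAM. Input numbers have $O(\log(n/\sigma))$ bits, $\log$ is base 2, and $\tilde O$ hides powers of $\log n$. A probability is *negligible* if it is eventually below every inverse polynomial in $n$. Throughout, $n$ is sufficiently large.

### 3.1 Hardness of Prediction at Constant Accuracy

We give the analysis in three parts: the notion of approximation, the complexity hypotheses, and the main results.

#### 3.1.1 Approximation Schemes and Their Loss

A *scheme* receives $n$ examples in dimension $d\le n$ and stores a predictor $h:\mathbb B_d\to\mathbb R$. Once stored, $h$ is a fixed function; any random bits it needs are drawn during training. The scheme has *prediction time* $\tau$ if $h$ can be evaluated at any $n$ points in total time $n\tau$. It is *online* if each single evaluation takes time $\tau$. The scheme may use any features, encoders or hyperparameters.

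In the next definition, expectations are over $n$ independent training examples from $\mathcal D$, a fresh example $(x,y)\sim\mathcal D$, and the scheme's randomness.

**Definition 1 (Weak Approximation).** Fix a noise level $\sigma=\sigma(n)$. A finitely supported distribution $\mathcal D$ on $\mathbb B_d\times[-1,1]$ is *GP-easy* if
$$\mathbb E\,y^2\ge1/250\qquad\text{and}\qquad\mathbb E\,(\mu(x)-y)^2\le1/\log n .$$
For a constant $\gamma\in(0,1)$, a scheme is a *$\gamma$-weak approximation* if every GP-easy $\mathcal D$ satisfies
$$\mathbb E\,(h(x)-y)^2\le(1-\gamma)\,\mathbb E\,y^2 .$$

With $\gamma=0.01$, the scheme need only beat the zero predictor by one percent, and only where the exact GP has vanishing error. In particular, any scheme that stays within root-mean-square distance $0.05$ of $\mu$ is a weak approximation.

#### 3.1.2 Complexity Hypotheses

All our reductions pass through one problem. In the *box problem*, we preprocess a set $T\subseteq[N]^q$. A query is $b=(b_1,\dots,b_q)$ with $b_i\in\{0,1\}^N$, and it asks whether
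$$F(b)=\sum_{j\in T}\prod_{i=1}^q b_{i,j_i}$$
is nonzero. Each result below uses just one of the following standard hypotheses.

**Hypothesis 1 (Orthogonal Vectors).** For every $\varepsilon>0$ there is $c\ge1$ such that no $O(M^{2-\varepsilon})$-time algorithm decides whether two sets of $M$ vectors in $\{0,1\}^{c\log M}$ contain an orthogonal pair, one vector from each. SETH implies this hypothesis [20].

**Hypothesis 2 (Hyperclique).** For some $r\ge3$, and all $\kappa>r$ and $\varepsilon>0$, no $O(V^{\kappa-\varepsilon})$-time algorithm detects a $\kappa$-clique in an $r$-uniform hypergraph on $V$ vertices. This is conjectured for every $r\ge3$ [21].

**Hypothesis 3 ($\mathrm{OuMv}_q$ [22], with polynomial preprocessing).** For all $q\ge2$ and $\varepsilon>0$, no data structure for the box problem with $\mathrm{poly}(N)$ preprocessing answers queries one at a time, with high probability, in time $O(N^{q-\varepsilon})$ each.

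**Hypothesis 4 (Clique [23]).** For all $\kappa\ge3$ and $\varepsilon>0$, no $O(V^{\omega\kappa/3-\varepsilon})$-time algorithm detects a $\kappa$-clique in a graph on $V$ vertices. Here $\omega\ge2$ is the matrix multiplication exponent.

#### 3.1.3 Main Results

**Theorem 1.** *Assume Hypothesis 1. For every $\delta\in(0,1)$ and integer $a\ge2$, there is $C_0$ such that the following holds for all constants $C\ge C_0$ and $\gamma>0$. At noise level $\sigma=n^{-C}$, no $\gamma$-weak approximation has training time $n^a$ and prediction time $n^{1-\delta}$, even in dimension $d\le\log^2n$.*

In this dimension the exact GP trains in polynomial time and predicts in time $\tilde O(n)$, so the exponent is optimal. The theorem also rules out training and then making $n$ predictions in total time $n^{2-\delta}$. Our next result needs no small noise.

**Theorem 2.** *Let $\sigma=1$, let $\gamma>0$, and let $a\ge2$ and $A\ge1$ be integers.*

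*(i) Under Hypothesis 2, there is $\delta>0$ such that no $\gamma$-weak approximation has training time $n^a$ and prediction time $n^\delta d^A$.*

*(ii) Under Hypothesis 3, for every $\delta\in(0,1/2)$, no online $\gamma$-weak approximation has training time $n^a$ and prediction time $n^{1/2-\delta}d^A$.*

Part (i) excludes total time $n^{1+o(1)}\mathrm{poly}(d)$ at unit lengthscale, unit noise and bounded labels. In particular, it excludes every pipeline made of a $\mathrm{poly}(d,\log n)$-time encoder followed by polylogarithmically many spectral features. Appendix B derives both theorems from the following unconditional statement.

**Theorem 3 (Amplification).** *Consider a box problem with $|T|\le m$, where $1\le m\le N^q$. Put $d=qN+1$ and $W=m(16qN)^q$. Suppose that $2^q\le n^{1/4}$ and that one of the following holds:*

*(a) $\sigma=1$ and $W\le n/\log^3n$;*

*(b) $\sigma=n^{-C}\le1/(n^3W)$ for a constant $C$, and $m2^q\le n/\log^3n$.*

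*Suppose a $\gamma$-weak approximation in dimension $d$ has training time $n^a$ and prediction time $\tau$, with $d\le\tau\le n$. Then, after $\tilde O(n^{a+2})$ preprocessing, any $n$ box queries can be answered in time $\tilde O(2^qn\tau)$ with negligible probability of error. If the scheme is online, each query takes time $\tilde O(2^q\tau)$.*

**Proof Sketch.** A constant-error predictor cannot reveal $F(b)$ directly, because $F$ ranges over $[0,m]$. We therefore append a guess $t$ to the input and use a label proportional to $(F(b)-t)/\Delta$. We train only on the band $\Delta\le|F(b)-t|\le7\Delta$, where labels have constant size.

Lemma 1 shows that the exact GP learns these labels under every distribution on the band. Lemma 2 can therefore boost the scheme into a comparator that decides whether $t$ is too high or too low. Lemma 3 combines comparators at $O(\log m)$ scales to recover $F(b)$ exactly. Lemma 4 extends this from a sample to almost all $b$, and self-correction then handles every $b$. The details are in Appendix A.

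### 3.2 Hardness of Model Evidence

Training requires the objective $\ell$. We show that even its order of magnitude is hard to find.

**Theorem 4.** *Assume Hypothesis 4. For all $\delta>0$, $A\ge1$ and $B\ge2$, there is $C$ such that the following holds at $\sigma=n^{-C}$. No algorithm with running time $n^{2\omega/3-\delta}d^A$ distinguishes datasets in $\mathbb B_d\times[-1,1]$ with $-Cn\ln n\le\ell\le n$ from those with $\ell\ge n^B$.*

The exponent $2\omega/3$ is at least $4/3$ whatever the value of $\omega$. The proof is in Appendix C.

### 3.3 Feature Map Complexity after Re-configuring the Data

The distributions above are adversarial. For the architecture of [1], we can give a tight bound on well-specified data without any hypothesis.

Call a feature map $z$, of any finite output dimension, *$p$-sparse* if every $z(x)$ has norm at most one and at most $p$ nonzero entries. An encoder, followed by a partition into any number of clusters and an SSGP with $p/2$ frequencies per cluster, is such a map.

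Fix $q\ge2$, and put $w=e^{-1}/q!$, $D=\binom dq$ and $n=\lceil16D/w\rceil$. Draw the inputs uniformly from $\{\pm d^{-1/2}\}^d$, draw $g\sim\mathrm{GP}(0,k)$, and observe $y_i\sim\mathcal N(g(x_i),1)$. Let $\mu$ be the exact posterior mean.

**Theorem 5.** *For every $B>0$ there is $c=c(q,B)>0$ such that the following holds for large $d$. Let $\mathcal Z$ be a family of at most $2^{cn}$ feature maps, each $cn$-sparse, which may depend on the training inputs. Let $h(x)=\langle\theta,z(x)\rangle$, where $z\in\mathcal Z$ and $\theta$ are chosen from the labeled data in any way with $\mathbb E\|\theta\|^2\le Bn$. Then, at a fresh input $x$,*
$$\mathbb E\,(h(x)-\mu(x))^2\ge w/4 .$$

The family $\mathcal Z$ accommodates $cn$ bits of trained encoder weights, frequencies and lengthscales. The norm condition holds for a GP built on $z$ with any noise level $\sigma'$ bounded below, because its weights satisfy $\|\theta\|\le\|y\|/(2\sigma')$. The bound is tight up to the constant, since the $n$ features $(K^{+})^{1/2}k_x$ reproduce $\mu$. The proof is in Appendix D.

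## 4 Conclusion

Under standard hypotheses, a GP approximation that is fast on all data cannot be even weakly accurate on all data. Conditions such as those in [1] are therefore necessary, and a fast encoder cannot always create them.

Three limitations remain. The tight bound in Theorem 1 needs polynomially small noise, and we do not claim that the exponents in Theorem 2 are optimal. Theorems 1–3 concern fixed predictors, so they do not cover methods whose output at one test point depends on the other test points. Finally, for data drawn from the prior, we prove a lower bound only for the feature models of Theorem 5.

## A Intermediate Results for Theorem 3

Let $\Delta_0$ be the power of two in $[m,2m)$. The *scales* are $\Delta=\Delta_0,\Delta_0/2,\dots,1/4$. A pair $(b,t)$ is a *valid probe* at scale $\Delta$ if
$$t\in\Delta\mathbb Z\qquad\text{and}\qquad\Delta\le|F(b)-t|\le7\Delta .$$
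Each $b$ has between 1 and 14 valid probes per scale, and all of them have $|t|\le8\Delta_0$.

Put $H=16\Delta_0$, and let $\rho$ be the power of two with $1/4<\rho\sqrt{qN}\le1/2$. We encode a pair with $|t|\le8\Delta_0$ as
$$x(b,t)=(v,u)=(\rho b,\ t/H)\in\mathbb R^{qN}\times\mathbb R .$$
Then $\|x(b,t)\|^2\le1/2$. Since $m\le N^q$, we also have
$$m\rho^{-2q}\le W,\qquad H^2\le1024m^2\le64W. \tag{4}$$

**Lemma 1.** *For each scale there are labels for the valid probes, and a set of at most $n$ labeled anchor points in $\mathbb B_d$, with the following properties.*

1. *The label of a valid probe has the sign of $F(b)-t$ and magnitude in $[0.09,1]$. It can be computed from $b$, $t$ and $F(b)$ in time $\tilde O(d)$.*
2. *Anchor labels have magnitude at most $2/n$.*
3. *For every distribution $\nu$ on encoded valid probes, the equal mixture $\mathcal D_\nu$ of $\nu$ and the uniform distribution on anchors is GP-easy.*

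*Proof.* In both cases the labels are the values of a function $g\in\mathcal H$, rounded to within $\sigma/n^2$. Property 1 gives $\mathbb E\,y^2\ge0.09^2/2\ge1/250$, so for property 3 it remains to bound the test error.

**Case (a).** The only anchor is the origin, and
$$g(v,u)=\frac{e^{-(\|v\|^2+u^2)/2}}{8\Delta}\Big(\rho^{-q}\sum_{j\in T}\prod_i v_{i,j_i}-Hu\Big).$$
Thus $g(0)=0$. At $x=x(b,t)$,
$$g(x)=e^{-\|x\|^2/2}\,\frac{F(b)-t}{8\Delta}. \tag{5}$$
On valid probes this has magnitude between $e^{-1/4}/8>0.097$ and $7/8$, which proves properties 1 and 2. By (1), (4) and $\Delta\ge1/4$,
$$\|g\|_{\mathcal H}^2\le(m\rho^{-2q}+H^2)/4\le17W .$$

Now draw $n+1$ examples and form $Q$ from all of them. The error in predicting the $i$th from the others is $(Q^{-1}y)_i/(Q^{-1})_{ii}$ [2, Eq. (5.12)]. We have $(Q^{-1})_{ii}\ge1/Q_{ii}=1/2$ and $Q\succeq I$. By (2), the squared errors therefore sum to at most
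$$4y^\top Q^{-2}y\le4y^\top Q^{-1}y\le4(17W+1).$$
By exchangeability, the expected test error is at most $4(17W+1)/(n+1)\le1/\log n$.

**Case (b).** Here the norm of $g$ may far exceed $\sqrt n$, so we make $g$ a combination of kernel functions at the anchors. Choose powers of two $\eta$ and $\zeta$ with
$$\tfrac12\rho n^{-1/q}<\eta\le\rho n^{-1/q},\qquad\frac1{2nH}<\zeta\le\frac1{nH},$$
and set
$$g(v,u)=\frac{e^{-(\|v\|^2+u^2)/2}}{8\Delta}\Big(\sum_{j\in T}\prod_i\frac{\sinh(\eta v_{i,j_i})}{\sinh(\eta\rho)}-\frac{H\sinh(\zeta u)}{\zeta}\Big).$$
At $x(b,t)$ the sum equals $F(b)$ exactly, because $b$ is binary. The last term differs from $t$ by at most $H\zeta^2\le n^{-2}$. So (5) holds up to $n^{-2}$, which proves property 1.

The anchors are the two points $(0,\pm\zeta)$ and the points $(\eta\sum_is_ie_{i,j_i},\,0)$ for $j\in T$ and $s\in\{\pm1\}^q$, where the $e_{i,l}$ are coordinate vectors. Their number is $J\le m2^q+2$, and each has squared norm at most $1/4$.

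At $(0,\pm\zeta)$ we have $|g|\le H\zeta\le1/n$. At an anchor of the second kind, only the term of its own $j$ survives. Convexity of $\sinh$ on $[0,\infty)$ then gives
$$|g|\le\big(\sinh(\eta^2)/\sinh(\eta\rho)\big)^q\le(\eta/\rho)^q\le1/n .$$
This proves property 2.

Expand each $\sinh$ into exponentials and use $e^{-\|x\|^2/2+\langle x,z\rangle}=e^{\|z\|^2/2}k(x,z)$. This gives $g=\sum_z\alpha_zk(\cdot,z)$, summed over the anchors. By (4),
$$|\alpha_z|\le\max\{(2\eta\rho)^{-q},\ H/(2\zeta)\}\le\max\{n\rho^{-2q},\ nH^2\}\le64nW .$$

Suppose every anchor occurs in the training sample. Place $\alpha_z$ on one occurrence of each anchor, and zero elsewhere, to obtain $\alpha\in\mathbb R^n$. Then $g(x)=k_x^\top\alpha$ and $y=K\alpha+e$, where the rounding error satisfies $\|e\|\le\sigma n^{-3/2}$. By (3), for every $x$,
$$|\mu(x)-g(x)|=|k_x^\top Q^{-1}(e-\sigma^2\alpha)|\le n^{-3/2}+64\sigma n^{3/2}W\le65n^{-3/2}.$$

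Some anchor is missing with probability at most $Je^{-n/(2J)}$, which is negligible. In that event, (3) still gives $|\mu|\le\sqrt n/\sigma$, a polynomial in $n$. Hence the expected test error is at most $1/\log n$. ∎

Draw a *pool* of $n^{a+1}$ independent uniform vectors $b\in\{0,1\}^{qN}$. We compute $F$ on the pool directly, in time $\tilde O(n^{a+2})$.

**Lemma 2.** *For each scale, in time $\tilde O(n^{a+2})$ and with negligible failure probability, we can find $R=O(\log n)$ predictors $h_1,\dots,h_R$ such that $\sum_lh_l(x(b,t))$ has the sign of $F(b)-t$ on every valid probe with $b$ in the pool.*

*Proof.* Let $P$ be the list of these probes, so $|P|\le14n^{a+1}$. Fix a power of two $\beta\le\gamma/1200$ and give each probe weight one.

In each round, let $\nu$ be the normalized weights. Run the scheme on $n$ samples from $\mathcal D_\nu$ and clip its predictor $h$ to $[-1,1]$, which cannot increase its error. Since $y^2-(h-y)^2\le2yh$, Lemma 1 and Definition 1 give $\mathbb E[yh]\ge\gamma/500$.

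The anchors contribute at most $1/n$ to this expectation. So the random variable $X=\mathbb E_\nu[yh]\le1$ has mean at least $\gamma/250-2/n\ge4\beta$. It follows that $X\ge2\beta$ with probability at least $2\beta$. We compute $X$ by evaluating $h$ on $P$, in time $\tilde O(n^{a+1}\tau)$, and retry until $X\ge2\beta$. The chance of needing more than $\log^2n$ attempts is negligible.

We then multiply each weight by $1-\beta yh(x)$. This multiplies the total weight by at most $1-2\beta^2$. Since $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$, after $R$ rounds every probe satisfies
$$\exp\Big(-\beta y\sum_lh_l(x)-\beta^2R\Big)\le|P|\,e^{-2\beta^2R}.$$
Taking $R>\beta^{-2}\ln|P|$ gives $y\sum_lh_l(x)>0$. ∎

Call the sign of $\sum_lh_l(x(b,t))$ the *comparator* of that scale, with zero counted as $+$. It is *right at $b$* if it is correct on all valid probes $(b,t)$. On other pairs its answers are arbitrary.

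**Lemma 3.** *There is a deterministic search that makes nine comparator calls per scale and returns $F(b)$ whenever all the comparators are right at $b$.*

*Proof.* At scale $\Delta$ we maintain $t_0\in\Delta\mathbb Z$ with $|F(b)-t_0|\le3\Delta$. Initially $t_0=0$. Call the comparator at $t_0+i\Delta$ for $i=-4,\dots,4$. All these guesses lie within $7\Delta$ of $F(b)$. The first and last are valid probes, with answers $+$ and $-$ respectively.

Choose the first consecutive guesses $t$ and $t+\Delta$ with answers $+$ and $-$. The first answer implies $F(b)>t-\Delta$, and the second implies $F(b)<t+2\Delta$. So the new center $t_0=t+\Delta/2$ satisfies $|F(b)-t_0|<3\Delta/2$, which is the invariant at the next scale. After scale $1/4$ the error is below $3/8$, and we round to the nearest integer.

If the comparators are not right at $b$ and no such pair of guesses exists, we return 0. In every run, all guesses have magnitude at most $4\sum\Delta\le8\Delta_0$, so they can be encoded. ∎

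Let $\widehat F(b)$ be the output of this search.

**Lemma 4.** *Except with negligible probability, $\widehat F(b)=F(b)$ for all but an $n^{-1/2}$ fraction of $b\in\{0,1\}^{qN}$.*

*Proof.* By Lemmas 2 and 3, $\widehat F=F$ on the pool. The function $\widehat F$ is determined by $O(\log^2n)$ stored predictors, each produced in time $n^a$. So it belongs to a class of $2^{\tilde O(n^a)}$ functions that does not depend on the pool.

A fixed function that errs on more than an $n^{-1/2}$ fraction of inputs agrees with $F$ on the pool with probability at most $\exp(-n^{a+1/2})$. A union bound completes the proof. ∎

**Proof of Theorem 3.** Given any query $b$, draw independent uniform $r_1,\dots,r_q\in\{0,1\}^N$. For $I\subseteq[q]$, let $b^I$ have blocks $b_i\oplus r_i$ for $i\in I$ and $r_i$ for $i\notin I$. Since $F$ is linear in each block,
$$F(b)\equiv\sum_{I\subseteq[q]}F(b^I)\pmod 2 .$$
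Each $b^I$ is uniform. By Lemma 4, replacing $F$ by $\widehat F$ on the right changes the sum with probability at most $2^qn^{-1/2}\le n^{-1/4}$. A majority vote over $\lceil\log^2n\rceil$ repetitions gives $F(b)\bmod2$ with negligible error.

Build this parity structure for $\lceil\log^2n\rceil$ independent uniformly random subsets of $T$. If $F(b)=0$, every subset gives an even count. Otherwise each subset gives an odd count with probability $1/2$, independently. This decides the query with negligible error.

Each query uses $\tilde O(2^q)$ predictor evaluations. For a batch of $n$ queries, we run the searches in step, so that every predictor is evaluated on $n$ points at a time. The stated running times follow. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $c$ be the constant from Hypothesis 1 for $\varepsilon=\delta/(3(a+2))$, and put $C_0=3c(a+2)+5$. Given an instance with $M$ vectors per side, set
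$$n=\lceil M^{1/(a+2)}\rceil,\qquad m=\lfloor n^{1-\delta/2}\rfloor .$$
Let $N$ be the power of two in $[\log n,2\log n)$. Pad the vectors with zeros and cut each into $q=\lceil c\log M/\log N\rceil$ blocks of $\log N$ bits. Each vector is now an element of $[N]^q$.

Split the first set into groups $T$ of size at most $m$. For a vector in the second set, let $b_{i,l}=1$ if its $i$th block is orthogonal to the bit string $l$, and $b_{i,l}=0$ otherwise. Then $F(b)\ne0$ exactly when $T$ contains a vector orthogonal to it.

We have $q=O(\log n/\log\log n)$. Hence $2^q=n^{o(1)}$, $d\le\log^2n$, and
$$W\le n(\log n)^{3q}\le n^{3c(a+2)+2}.$$
So case (b) of Theorem 3 applies with $\tau=n^{1-\delta}$. Running all $M$ queries against every group takes time
$$\lceil M/m\rceil\cdot\tilde O\big(n^{a+2}+M2^qn^{1-\delta}\big)=M^2n^{-\delta/2+o(1)}=O(M^{2-\varepsilon}).$$
This contradicts Hypothesis 1. ∎

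**Proof of Theorem 2(i).** Let $r$ be as in Hypothesis 2. Define the constants
$$s=(r-1)A+2,\qquad q=\binom s{r-1},\qquad L=s+q(r-1)+1,\qquad s'=L(a+2),$$
and put $\delta=1/L$. We will detect cliques of size $\kappa=s+s'$. Set $N=V^{r-1}$, $m=V^s$ and $n=V^L$.

Index the $q$ blocks by the $(r-1)$-subsets $I$ of $[s]$, and identify $[N]$ with the $(r-1)$-tuples of vertices. For each ordered $s$-clique $S$, put the tuple $(S_I)_I$ of its restrictions into $T$.

For each $s'$-clique $S'$, form a query $b$. Set $b_{I,l}=1$ exactly when $l$ consists of distinct vertices outside $S'$ and $S'\cup l$ is a clique. Every $r$-subset of $S\cup S'$ that is not inside $S$ has at most $r-1$ vertices in $S$. Hence $F(b)\ne0$ exactly when $S'$ extends to a $\kappa$-clique. Each query is built in time $O(N)$.

Since $W=O(V^{L-1})$, case (a) of Theorem 3 applies, with $\tau=n^\delta d^A=O(V^{s-1})$. There are at most $V^{s'}$ queries, so the total time is
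$$\tilde O\big(V^{s'}+V^{s'+s-1}\big)=\tilde O(V^{\kappa-1}).$$
This contradicts Hypothesis 2. ∎

**Proof of Theorem 2(ii).** Choose an integer $q\ge(A+2)/(2\delta)$, and set $m=N^q$ and $n=N^{2q+1}$. Then $W=O(N^{2q})$, so case (a) of Theorem 3 applies. Preprocessing is polynomial in $N$, and each query takes time
$$\tilde O\big(N^{(2q+1)(1/2-\delta)+A}\big)=O(N^{q-1}).$$
This contradicts Hypothesis 3. ∎

## C Proof of Theorem 4

Fix an integer $q\ge\max\{3,(A+1)/\delta\}$ and put $C=(B+1)(q+2)$. Given a graph on $N=V$ vertices, let $T$ be its set of ordered $q$-cliques. For each $q$-clique, form a query $b$ whose blocks all equal the indicator of the clique's common neighborhood. The graph has a $2q$-clique exactly when $F(b)\ne0$ for some query.

**The dataset.** For $j\in[N]^q$, let $e_j\in\{0,1\}^{qN}$ have a single one in each block $i$, at position $j_i$. For every $b$ that is a query or one of the $e_j$, include the $2^q$ inputs
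$$x_{b,s}=\rho\,(s_1b_1,\dots,s_qb_q),\qquad s\in\{\pm1\}^q .$$
Repeated inputs count as separate observations. Thus $d=qN$ and $2^qN^q\le n\le2^{q+1}N^q$, so $d^{q+2}\le n^2$ for large $N$. We take $\rho$ to be the power of two in $(n^{-B}/2,n^{-B}]$. Then $\rho^2d\le1$ and $\sigma\le\rho^{q+2}$.

Let
$$g(v)=e^{-\|v\|^2/2}\sum_{j\in T}\prod_iv_{i,j_i},$$
so that $\|g\|_{\mathcal H}^2=|T|\le n$. Label the inputs that come from the $e_j$ by $g$, rounded to within $\sigma/n$. Label those that come from queries by zero. In all cases $\sigma^{2n}\le\det Q\le2^n$, the upper bound by Hadamard's inequality.

**No clique.** Here $g$ vanishes at all query inputs. By (2), $y^\top Q^{-1}y\le n+1$, and so $-Cn\ln n\le\ell\le n$.

**A clique.** Define functionals on $\mathcal H$ by
$$\Lambda_b(f)=(2\rho)^{-q}e^{\rho^2\|b\|^2/2}\sum_s\Big(\prod_is_i\Big)f(x_{b,s}).$$
On the basis function (1) with index $\alpha$, the value of $\Lambda_b$ is $\rho^{|\alpha|-q}b^\alpha/\sqrt{\alpha!}$ if $\alpha$ has odd degree in every block, and zero otherwise. So only $|\alpha|=q$ and $|\alpha|\ge q+2$ contribute. The second group of coefficients has squared norm at most
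$$\sum_{l\ge q+2}\rho^{2(l-q)}d^l/l!\le\rho^4d^{q+2}\le\rho^4n^2 .$$

Take a query $b$ with $F(b)\ge1$. Let $U=\{j:\prod_ib_{i,j_i}=1\}$ and
$$\Lambda=\sum_{j\in U}\Lambda_{e_j}-\Lambda_b .$$
The coefficients with $|\alpha|=q$ cancel. There are at most $n$ functionals in this expression, so $\|\Lambda\|\le n^2\rho^2$.

Write $\Lambda(f)=\sum_{i\le n}\beta_if(x_i)$, with each coefficient placed on the corresponding observation. Then $|\beta_i|\le\rho^{-q}$, and
$$\beta^\top Q\beta=\|\Lambda\|^2+\sigma^2\|\beta\|^2\le2n^4\rho^4 .$$
The query labels are zero, and $\Lambda_{e_j}(g)$ is the indicator of $j\in T$. So $\beta^\top y\ge F(b)-\rho^2\ge1/2$. By Cauchy–Schwarz,
$$y^\top Q^{-1}y\ge\frac{(\beta^\top y)^2}{\beta^\top Q\beta}\ge\frac{n^{4B-4}}8 .$$
Since $4B-4\ge B+2$, this gives $\ell\ge n^B$.

The dataset is built in time $\tilde O(V^{q+1})$, and we may enlarge $q$ so that $q+1<4q/3$. A distinguishing algorithm would take a further $O(V^{2q\omega/3-q\delta+A})$ time. Since $q\delta\ge A+1$, this contradicts Hypothesis 4 with $\kappa=2q$. ∎

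## D Intermediate Results for Theorem 5

Function norms in this section are taken under the uniform distribution on the cube. Let $\chi_S$ be the parity functions, and let $\Pi$ project onto the $D$ parities of degree exactly $q$.

With $\lambda=(1-e^{-2/d})/2$, the kernel on the cube is
$$k(x,x')=\prod_{l=1}^d\big(1-\lambda+\lambda\chi_{\{l\}}(x)\chi_{\{l\}}(x')\big).$$
So the Fourier coefficients of $g$ are independent centered Gaussians with variances $\lambda^{|S|}(1-\lambda)^{d-|S|}$. Their total variance at degree $l$ tends to $e^{-1}/l!$ as $d\to\infty$.

**Lemma 5.** $\mathbb E\|\mu-g\|_2^2\le5w/8+o(1)$.

*Proof.* Estimate each coefficient of degree at most $q$ by $n^{-1}\sum_iy_i\chi_S(x_i)$, and all others by zero. Each of the $(1+o(1))D$ estimated coefficients has mean squared error at most $\mathbb E\,y^2/n=2/n$. Together they contribute at most $w/8+o(1)$.

The other coefficients contribute $\sum_{l>q}e^{-1}/l!+o(1)\le w/2+o(1)$. The posterior mean is at least as accurate as this estimator. ∎

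**Lemma 6.** *For every $p$-sparse map $z$ and all $\varepsilon,\vartheta>0$, there is a subspace $E_z$ of the range of $\Pi$, of dimension at most $p/\vartheta+3^q\sqrt\vartheta\,n/\varepsilon$, such that*
$$\operatorname{dist}\big(\Pi\langle\theta,z\rangle,\,E_z\big)\le\sqrt{\varepsilon/n}\,\|\theta\|\qquad\text{for all }\theta .$$

*Proof.* At most $p/\vartheta$ features $z_l$ are nonzero with probability at least $\vartheta$. Put their projections into $E_z$.

Bonami's inequality [25, Chapter 9] states that $\|\phi\|_4\le3^{q/2}\|\phi\|_2$ for every $\phi$ of degree at most $q$. For each remaining feature, it combines with Hölder's inequality to give
$$\|\Pi z_l\|_2^2\le\|\Pi z_l\|_4\,\|z_l\|_{4/3}\le3^{q/2}\|\Pi z_l\|_2\,\vartheta^{1/4}\|z_l\|_2 .$$
Since $\sum_l\|z_l\|_2^2\le1$, the map $\theta\mapsto\sum_l\theta_l\Pi z_l$ over the remaining features has squared Frobenius norm at most $3^q\sqrt\vartheta$. At most $3^q\sqrt\vartheta\,n/\varepsilon$ of its singular values exceed $\sqrt{\varepsilon/n}$. Add the corresponding left singular vectors to $E_z$. ∎

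**Proof of Theorem 5.** Put $\varepsilon=10^{-4}w/B$ and $p=cn$, and let $R$ be the dimension bound in Lemma 6. The ratio $n/D$ is bounded. We can therefore choose $\vartheta$, and then $c$, so that $2R+4cn\le0.02D$.

Condition on the training inputs, which fixes $\mathcal Z$. The coefficient vector of $\Pi g$ is $\sqrt{(w+o(1))/D}$ times a standard Gaussian vector $G\in\mathbb R^D$. Let $G_z$ be the projection of $G$ onto $E_z$. Then $\mathbb E\,e^{\|G_z\|^2/4}\le2^{R/2}$, so Jensen's inequality gives
$$\mathbb E\max_{z\in\mathcal Z}\|G_z\|^2\le4\ln|\mathcal Z|+2R\le0.02D .$$
Hence $\mathbb E\min_z\operatorname{dist}(\Pi g,E_z)^2\ge0.98w-o(1)$. By Lemma 6 and Minkowski's inequality,
$$\big(\mathbb E\|h-g\|_2^2\big)^{1/2}\ge\sqrt{0.98w-o(1)}-\sqrt{\varepsilon B}\ge\sqrt{0.95w}.$$

Finally, $\mu$ is the conditional expectation of $g$ given the data. By Lemma 5,
$$\mathbb E\|h-\mu\|_2^2=\mathbb E\|h-g\|_2^2-\mathbb E\|\mu-g\|_2^2\ge0.95w-\tfrac58w-o(1)\ge w/4 .\qquad∎$$
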